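\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}

\newtheorem{defn}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{corol}{\bf Corollary}[section]

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ein}{E^{\mathrm{in}}}
\newcommand{\Eout}{E^{\mathrm{out}}}
\newcommand{\done}{\hfill\rule{2mm}{2mm}\medbreak}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf Redundant Local Identifiability Generically Determines\\ the Sparsest Network up to Loop Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
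We study linear dynamical networks with partial excitation and measurement. A rank test decides their generic local identifiability, but it does not guarantee global identifiability, and it presupposes the topology. We call a network redundantly locally identifiable if it passes this test, and still passes it when unknown cross-talk enters or leaves any one node, or enters an unexcited node and its out-neighbors.

Take a connected network with this property, at least two excited and two measured nodes, and generic values at a single frequency. We determine all networks that have the same input-output relation and no more edges, whatever their topology and hidden nodes. They are obtained by reversing disjoint loops that are entirely unexcited or entirely unmeasured. In this class, generic global identifiability is therefore equivalent to the absence of a graph symmetry, and a generic strictly proper network is the unique sparsest proper realization of its data. The property can be tested in randomized polynomial time. It holds with high probability for random networks with edge probability between the orders $(\log n)/n$ and $1/\log^2 n$, when half of the $n$ nodes are only excited and the others are only measured.
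\end{abstract}

\section{INTRODUCTION}

This paper asks when a network of linear time-invariant transfer functions is determined by experiments that excite only some of its nodes and measure only some of them.

The signals $w(t)$ of the $n$ nodes, the excitations $r(t)$ and the measurements $y(t)$ satisfy
\begin{equation}\label{eq:model}
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t),
\end{equation}
where $B$ and $C$ select the set $\cB$ of excited nodes and the set $\cC$ of measured nodes. The graph is a set $E$ of $m$ pairs, the pair $(i,j)$ standing for the edge $j\to i$. A matrix $G$ is \emph{consistent} with the graph if it vanishes outside $E$. The data are the input-output relation
\[
h(G)=C(I-G)^{-1}B .
\]

When the graph is known and all nodes are excited, or all are measured, recovering $G$ is a linear problem, and generic identifiability is characterized by vertex-disjoint paths \cite{weerts,hgb}. Otherwise the problem is nonlinear. Conditions for global identifiability are then available for trees and loops \cite{bgh,mapurunga,cheng}, for separable networks \cite{separable}, and for the edges around one node at a time \cite{bgh,shi,acyclic}.

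For arbitrary graphs, Legat and Hendrickx \cite{local} introduced local identifiability and showed that it is generically decided by the rank of the gradient of $h$; path-based conditions followed in \cite{paths}. Their test leaves a discrete ambiguity, and they asked whether this ambiguity is always trivial. Hansson \cite{hansson} recently showed that it is not, using two six-node networks with exactly as many unknowns as data. This leaves open what local tests can say about global recovery.

Less is known when the graph is not given. The methods of \cite{goncalves,hayden} recover connections between measured nodes, using prior structure or sparsity. With unmeasured nodes, very different topologies can produce the same data \cite{gill}.

We show that at most $3n+1$ rank tests of the type used in \cite{local} address both questions. If a graph passes them, then for almost all $G$ we can list every network with at most $m$ edges and input-output relation $h(G)$: the list consists of $G$ and its reversals along unexcited or unmeasured loops (Theorem~\ref{thm:main}). The tests involve only the true graph. The competing networks may have any graph, any values and additional hidden nodes. For graphs passing the tests, we deduce a necessary and sufficient graph condition for generic global identifiability (Corollary~\ref{cor:known}) and the identifiability of the sparsest topology (Corollary~\ref{cor:unknown}). The tests are passed under a girth and degree condition, and by random networks in a wide range of densities, although no node there is both excited and measured (Theorem~\ref{thm:families}).

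Several ideas come from other fields. Comparing tangent spaces at two solutions is Connelly's method in rigidity theory \cite{connelly}, where Tanigawa proved that redundant rigidity, in the sense of vertex removal, implies global rigidity \cite{tanigawa}. Different graphs are compared by dimension in \cite{unlabeled}, and in \cite{asiaee} for Gaussian causal models. Loop reversal is a known ambiguity of fully observed cyclic causal models \cite{lacerda}. The new step is to recover a partially excited and measured network from its input-output relation and its tangent space.

\medskip
\noindent\textbf{Assumptions}: Networks have no self-loops, $I-G$ is invertible, and no information from noise is used. The true graph is connected when directions are ignored, and $|\cB|,|\cC|\ge2$. Each of its nodes is excited or measured, which is necessary for identifiability \cite{bgh}. The set $\cP$ of \emph{unmeasured} nodes and the set $\cQ$ of \emph{unexcited} nodes thus satisfy $\cP\subseteq\cB$ and $\cQ\subseteq\cC$, and are disjoint. As in \cite{local}, we work at one frequency, so that $G$ is a complex matrix. Corollary~\ref{cor:unknown} returns to transfer functions.

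\section{REDUNDANT LOCAL IDENTIFIABILITY}

We first specify the networks that compete with $G$.

\medskip
\begin{defn}
A \emph{realization} of $h(G)$ is a network matrix $G'$ with $h(G')=h(G)$. It may have additional nodes that are neither excited nor measured; those without edges are discarded. Its edges are its nonzero entries. The network is \emph{globally identifiable} at $G$ if $G$ is the only realization consistent with the graph, and \emph{locally identifiable} at $G$ if it is isolated among these realizations.
\end{defn}
\medskip

Write $A=I-G$, $T=A^{-1}$, $U=CT$ and $V=TB$. Let $u_i$ be column $i$ of $U$, let $v_j$ be row $j$ of $V$, and let $\e_i$ be a standard basis vector. The identities $UA=C$ and $AV=B$ give, for $p\in\cP$ and $q\in\cQ$,
\begin{equation}\label{eq:rel}
u_p=\sum_i G_{ip}u_i,\qquad v_q=\sum_j G_{qj}v_j .
\end{equation}
The differential of $h$ is $\Delta\mapsto U\Delta V=\sum\Delta_{ij}u_iv_j$. We call a set of pairs $(i,j)$ \emph{independent} at $G$ if the corresponding matrices $u_iv_j$ are linearly independent. By \cite{local}, the network is generically locally identifiable if and only if $E$ is independent at almost all $G$.

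We apply this test to other sets of pairs. For a set $S$ of nodes, let
\begin{align*}
\Ein_S={}&\{(i,j)\in E: i\notin S\}\\
&\cup\big((S\times\cB)\setminus\{(p,p):p\in\cP\}\big),\\
\Eout_S={}&\{(i,j)\in E: j\notin S\}\\
&\cup\big((\cC\times S)\setminus\{(q,q):q\in\cQ\}\big).
\end{align*}
In $\Ein_S$, the edges entering $S$ are replaced by unknown cross-talk from all excited nodes. In $\Eout_S$, the edges leaving $S$ are replaced by unknown cross-talk to all measured nodes. The omitted diagonal pairs would always be dependent, by \eqref{eq:rel}. Independence is still evaluated at matrices consistent with $E$.

\medskip
\begin{defn}\label{def:red}
The network is \emph{redundantly locally identifiable} if the following sets are independent at almost all consistent $G$:
\begin{enumerate}[(a)]
\item the set $E$;
\item the sets $\Ein_{\{k\}}$ and $\Eout_{\{k\}}$, for every node $k$;
\item the set $\Ein_{S_q}$, for every $q\in\cQ$, where $S_q$ consists of $q$ and its out-neighbors.
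\end{enumerate}
\end{defn}
\medskip

For example, suppose that $\cB\cap\cC=\emptyset$ and that all edges go from $\cB$ to $\cC$. The definition then says that no two excited nodes have nested out-neighborhoods and no two measured nodes have nested in-neighborhoods. This is necessary for recovering the topology: if the out-neighbors of $p$ are also out-neighbors of $p'$, one edge leaving $p'$ can be traded for an edge $p'\to p$ without changing $h(G)$.

\medskip
\noindent\textbf{Genericity}: A property holds \emph{generically}, or for \emph{almost all} $G$, if it holds outside the zero set of a nonzero polynomial in the $m$ edge values. This exceptional set has measure zero over both the real and the complex numbers. Independence is the nonvanishing of a minor that is rational in $G$, so it holds generically as soon as it holds at one consistent $G$.

\section{IDENTIFIABILITY AND TANGENT SPACES}

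One ambiguity survives any amount of redundancy. The equations of the unexcited nodes can be permuted and rescaled without affecting the data, and so can the signals of the unmeasured nodes.

\medskip
\begin{defn}\label{def:rev}
A \emph{loop reversal} is a pair $(\pi,\tau)$ of permutations of the nodes such that $\pi$ fixes every node of $\cB$, $\tau$ fixes every node of $\cC$, $q\to\pi(q)$ is an edge whenever $\pi(q)\ne q$, and $\tau(p)\to p$ is an edge whenever $\tau(p)\ne p$. For $G$ with nonzero edge values, $I-G^{\pi,\tau}$ is obtained from the matrix $(A_{\pi(k),\tau(l)})_{k,l}$ by dividing each row in $\cQ$ and each column in $\cP$ by its diagonal entry.
\end{defn}
\medskip

A loop reversal amounts to a possibly empty family of disjoint directed loops, each contained in $\cP$ or in $\cQ$. In $G^{\pi,\tau}$, the edges of these loops are reversed and their values are inverted. By construction,
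\begin{equation}\label{eq:monomial}
I-G^{\pi,\tau}=\Phi^{-1}A\Theta,\qquad \Phi B=B,\quad C\Theta=C,
\end{equation}
where $\Phi$ and $\Theta$ are \emph{monomial}: they have one nonzero entry in each row and column. Hence $G^{\pi,\tau}$ has $m$ edges, and its input-output relation is $C\Theta^{-1}T\Phi B=h(G)$.

To exclude other realizations we use the space
\[
W=\spn\{u_iv_j:(i,j)\in E\},
\]
which is tangent to the image of $h$. Objects attached to a realization $G'$ and to its own edge set $E'$ carry a prime. The following lemma is proved in the Appendix.

\medskip
\begin{lemma}\label{lem:tangent}
Suppose that $E$ is generically independent. For almost all consistent $G$, the following holds.
\begin{enumerate}[(i)]
\item Every realization $G'$ of $h(G)$ with at most $m$ edges has exactly $m$ edges and no additional node. Moreover, $E'$ is independent at $G'$ and $W'=W$.
\item Fix a neighborhood of $G$. If the input-output relation of a network with at most $m$ edges is close enough to $h(G)$, it equals $h(\tilde G)$ for a consistent $\tilde G$ in that neighborhood.
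\end{enumerate}
\end{lemma}
\medskip

The vectors $u_b$ for $b\in\cB$ and $v_c$ for $c\in\cC$ are the columns and rows of $h(G)$, so all realizations share them. Since $W$ is shared too, we can look for the other vectors among the rank-one elements of $W$ with one known factor. The tests of Definition~\ref{def:red} ensure that this search finds nothing spurious.

\section{CONDITIONS FOR GLOBAL IDENTIFIABILITY}

We can now state the main result.

\medskip
\begin{thm}\label{thm:main}
Let the network be redundantly locally identifiable. For almost all consistent $G$, the realizations of $h(G)$ with at most $m$ edges are exactly the matrices $G^{\pi,\tau}$, where $(\pi,\tau)$ is a loop reversal. These matrices are pairwise distinct, and each has $m$ edges.
\end{thm}
\medskip

The proof combines Lemma~\ref{lem:tangent} with two lemmas of linear algebra. Let $\bar E=E\cup\{(k,k):k\in\cP\cup\cQ\}$, and set
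\begin{align*}
L_i&=\spn\{v_j:(i,j)\in\bar E\},\\
R_j&=\spn\{u_i:(i,j)\in\bar E\}.
\end{align*}
Let $\cL$ be the space of $n\times|\cB|$ matrices whose row $i$ lies in $L_i$ for all $i$. By \eqref{eq:rel}, $U\cL=W$.

We call $G$ \emph{regular} if its edge values and all principal minors of $A$ and $T$ are nonzero. Almost all consistent $G$ are regular. The $v_b$, $b\in\cB$, then form a basis, and so do the $u_c$, $c\in\cC$.

We also use \emph{transposition}: reversing all edges and exchanging $\cB$ with $\cC$. This exchanges $\cP$ with $\cQ$, $u$ with $v$, $L$ with $R$, and $\Ein$ with $\Eout$.

\medskip
\begin{lemma}\label{lem:kernel}
Suppose that $G$ is regular or that $S=\emptyset$.
\begin{enumerate}[(i)]
\item Let $\Ein_S$ be independent. If $UX=0$ and row $i$ of $X$ lies in $L_i$ for all $i\notin S$, then $X=ADV$ for a diagonal $D$ supported on $\cP$.
\item Let $\Eout_S$ be independent. If $XV=0$ and column $j$ of $X$ lies in $R_j$ for all $j\notin S$, then $X=UDA$ for a diagonal $D$ supported on $\cQ$.
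\end{enumerate}
\end{lemma}
\medskip

\noindent\textbf{Proof:} Expand the rows of $X$ indexed by $S$ in the basis $(v_b)_{b\in\cB}$. Expand each other row $i$ in the generators of $L_i$, using \eqref{eq:rel} to avoid $v_i$ when $i\in\cQ$. This gives $X=\Delta V$ with $\Delta$ supported on $\Ein_S\cup\{(p,p):p\in\cP\}$.

Set $D_{pp}=\Delta_{pp}$ for $p\in\cP$. Since $\cP\subseteq\cB$, every edge leaving a node of $\cP$ belongs to $\Ein_S$. Thus $\Delta-AD$ is supported on $\Ein_S$. As $UAD=CD=0$, we have $U(\Delta-AD)V=0$, and independence yields $\Delta=AD$. Part (ii) follows by transposition. \done

The matrices $ADV$ in (i) belong to $\cL$. Comparing an element of $W$ with a representation of it in $U\cL$ therefore gives, under the hypotheses of (i),
\begin{equation}\label{eq:in}
(U\varphi)\ell\in W\ \Rightarrow\ \varphi\ell\in\cL
\end{equation}
for every column $\varphi$ supported on $S$ and every row $\ell$. By transposition, for regular $G$ with $\Eout_{\{j\}}$ independent,
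\begin{equation}\label{eq:out}
uv_j\in W\ \Rightarrow\ u\in R_j .
\end{equation}
Finally, for regular $G$ the rows $v_p$, $p\in\cP$, are linearly independent, so
\begin{equation}\label{eq:rankone}
\operatorname{rank}(ADV)=1\ \Rightarrow\ ADV=\lambda A\e_pv_p
\end{equation}
for a single $p\in\cP$ and some $\lambda\neq0$.

\medskip
\begin{lemma}\label{lem:distinct}
Let $G$ be regular, with the sets in (a) and (b) of Definition~\ref{def:red} independent. Then all $u_k$ and $v_k$ are nonzero. Moreover, for $q\in\cQ$ and $p\in\cP$:
\begin{enumerate}[(i)]
\item $u_q$ is parallel to no other $u_k$, and $v_p$ to no other $v_k$;
\item $L_q$ is contained in no other $L_i$, and $R_p$ in no other $R_j$.
\end{enumerate}
\end{lemma}
\medskip

\noindent\textbf{Proof:} Since $|\cB|\ge2$, the set $\Ein_{\{k\}}$ contains a pair $(k,b)$, so $u_k\ne0$. Likewise $v_k\ne0$. By transposition it suffices to prove the statements on $q$.

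(i) Suppose $u_q=\lambda u_k$ with $k\ne q$. Take any nonzero $\ell\in L_q$, such as $v_q$. Apply Lemma~\ref{lem:kernel}(i) with $S=\{k\}$ to $(\e_q-\lambda\e_k)\ell$. By \eqref{eq:rankone}, there is $p\in\cP$ such that $\e_q-\lambda\e_k$ is parallel to $A\e_p$ and $\ell$ is parallel to $v_p$. As $A_{pp}=1$ and $p\ne q$, we have $p=k$. Hence $k\to q$ is the only edge leaving $k$, and $L_q=\spn\{v_k\}$. No other edge touches $k$ or $q$:
\begin{itemize}
\item an edge $j\to q$ with $j\ne k$ would make $u_qv_j$ a multiple of $u_qv_k$, so $E$ would be dependent;
\item an edge $j\to k$ would put $u_kv_j$ in the span of the $u_qv_b$, $b\in\cB$, so $\Ein_{\{q\}}$ would be dependent;
\item an edge $q\to i$ would put $u_iv_q$ in the span of the $u_cv_k$, $c\in\cC$, so $\Eout_{\{k\}}$ would be dependent.
\end{itemize}
By connectivity, $k$ and $q$ are the only nodes. This contradicts $|\cB|\ge2$.

(ii) Fix $i$. Let $\delta\ne0$ be a row with $\delta V=0$, supported on $\{l:(i,l)\in\bar E\}\cup\{j\}$ for some node $j$. We claim that $\delta$ is a multiple of $\e_i^TA$ and that $i\in\cQ$.

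Lemma~\ref{lem:kernel}(ii), applied to $u_i\delta$ with $S=\{j\}$, gives $u_i\delta T=UD$. Column $l$ of this identity reads $(\delta T)_l\,u_i=D_{ll}u_l$. For $l\ne i$ this forces $(\delta T)_l=0$: if $l\notin\cQ$ because $D_{ll}=0$, and if $l\in\cQ$ by (i). So $\delta$ is a nonzero multiple of $\e_i^TA$. Then $\delta V=0$ gives $\e_i^TB=0$, which proves the claim.

Now suppose $L_q\subseteq L_i$ with $i\ne q$, and let $(q,j)\in\bar E$. If $(i,j)\notin\bar E$, the inclusion $v_j\in L_i$ provides a row $\delta$ as above with $\delta_j=1$. The claim then gives $A_{ij}\ne0$ and $i\in\cQ$, so $(i,j)\in\bar E$ after all. Consequently the claim applies to $\delta=\e_q^TA$. Rows $q$ and $i$ of $A$ are thus proportional, although $A$ is invertible. \done

\noindent\textbf{Proof of Theorem~\ref{thm:main}:} Take a regular $G$ at which all sets of Definition~\ref{def:red} are independent and Lemma~\ref{lem:tangent} applies. By \eqref{eq:monomial}, loop reversals give realizations with $m$ edges. Conversely, let $G'$ be a realization with at most $m$ edges. It has the same nodes as $G$, its $m$ edges are independent, $W'=W$, and
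\[
u_b'=u_b\quad(b\in\cB),\qquad v_c'=v_c\quad(c\in\cC).
\]

\emph{Step 1: $U'=U\Phi$ for a matrix $\Phi$ with $\Phi\cL'\subseteq\cL$.}
For $q\in\cQ$ we have $u_q'v_q=u_q'v_q'\in W'=W$. By \eqref{eq:out}, $u_q'=U\varphi_q$ for a column $\varphi_q$ supported on $S_q$. For $b\in\cB$, put $\varphi_b=\e_b$ and $S_b=\{b\}$. The matrix $\Phi$ with columns $\varphi_k$ satisfies $U'=U\Phi$ and $\Phi B=B$.

For every node $k$ and every $\ell\in L_k'$, we have $(U\varphi_k)\ell=u_k'\ell\in W$. Since $\Ein_{S_k}$ is independent, \eqref{eq:in} gives $\varphi_k\ell\in\cL$. Hence $\Phi\cL'\subseteq\cL$, and
\begin{equation}\label{eq:incl}
\Phi_{ik}\ne0\ \Rightarrow\ L_k'\subseteq L_i .
\end{equation}

\emph{Step 2: $\Phi$ is invertible.}
For $c\in\cC$, let $\xi=(\Phi A'-A)\e_c$. Then $U\xi=0$, because $U'A'=UA=C$. Also
\[
\xi v_c=(\varphi_c-\e_c)v_c-\Phi G'\e_cv_c'+G\e_cv_c .
\]
The last two terms lie in $\cL$. The first is zero if $c\in\cB$. If $c\in\cQ$, it lies in $\cL$ because $v_c\in L_c'\cap L_c$.

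If $\xi\ne0$, Lemma~\ref{lem:kernel}(i) with $S=\emptyset$ and \eqref{eq:rankone} would make $v_c$ parallel to some $v_p$, $p\in\cP$. Lemma~\ref{lem:distinct}(i) excludes this, so
\begin{equation}\label{eq:cols}
\Phi A'\e_c=A\e_c\qquad(c\in\cC).
\end{equation}
The block $\Phi_{\cQ\cB}$ is zero and $\cQ\subseteq\cC$, so
\begin{equation}\label{eq:block}
\Phi_{\cQ\cQ}A'_{\cQ\cQ}=A_{\cQ\cQ}.
\end{equation}
By regularity $\Phi_{\cQ\cQ}$ is invertible, and so is the block triangular matrix $\Phi$.

\emph{Step 3: $\Phi$ is monomial.}
For $p\in\cP$ we have $u_p'=u_p\ne0$. By \eqref{eq:rel}, an edge of $G'$ leaves $p$, and independence of $E'$ gives $v_p'\ne0$. Lemma~\ref{lem:kernel}(i) with $S=\emptyset$ applies to both $G$ and $G'$. It shows that the surjections $U:\cL\to W$ and $U':\cL'\to W$ have kernels of dimension $|\cP|$. Therefore
\[
\sum_k\dim L_k'=m+|\cP|=\sum_k\dim L_k .
\]
Since $\det\Phi\ne0$, some permutation $\pi$ has $\Phi_{\pi(k),k}\ne0$ for all $k$. It fixes the nodes of $\cB$, hence permutes $\cQ$. By \eqref{eq:incl} and the equality of dimensions, $L_k'=L_{\pi(k)}$ for all $k$. If $q\in\cQ$ and $\Phi_{iq}\ne0$, then $L_{\pi(q)}=L_q'\subseteq L_i$, so $i=\pi(q)$ by Lemma~\ref{lem:distinct}(ii).

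\emph{Step 4: $\Theta=T\Phi A'$ is monomial.}
By \eqref{eq:cols}, $\Theta\e_c=\e_c$ for $c\in\cC$. For $p\in\cP$, the matrix $A'\e_pv_p'$ lies in $\cL'$, has rank one, and is annihilated by $U'$. So $\Phi A'\e_pv_p'$ is a rank-one element of $\cL$ annihilated by $U$. By Lemma~\ref{lem:kernel}(i) and \eqref{eq:rankone}, $\Theta\e_p$ is a multiple of $\e_{\tau(p)}$ for some $\tau(p)\in\cP$. As $\Theta$ is invertible, $\tau$ is a permutation of $\cP$. We extend it by the identity on $\cC$.

\emph{Step 5: conclusion.}
We have $A'=\Phi^{-1}A\Theta$. Thus $A'$ is the matrix $(A_{\pi(k),\tau(l)})_{k,l}$ with the rows in $\cQ$ and the columns in $\cP$ rescaled. Its diagonal entries equal one. This forces $(\pi,\tau)$ to be a loop reversal and the scalings to be those of Definition~\ref{def:rev}, so $G'=G^{\pi,\tau}$.

Finally, every factorization \eqref{eq:monomial} satisfies \eqref{eq:block}. Hence $G^{\pi,\tau}$ determines $\Phi$, and then $\Theta$. Distinct loop reversals therefore give distinct matrices. \done

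We first apply the theorem to a known graph. A \emph{symmetry} is a pair $(\pi,\tau)$ of permutations, with $\pi$ fixing the nodes of $\cB$ and $\tau$ fixing those of $\cC$, such that $(k,l)\mapsto(\pi(k),\tau(l))$ preserves the set $E\cup\{(k,k):1\le k\le n\}$. Symmetries form a group that depends only on the graph, $\cB$ and $\cC$.

\medskip
\begin{corol}\label{cor:known}
Let the network be redundantly locally identifiable. For almost all consistent $G$, the number of realizations of $h(G)$ consistent with the graph is the order of the symmetry group. The network is thus generically globally identifiable if and only if this group is trivial. The group is trivial unless $\cP$ and $\cQ$ each contain a loop of length two.
\end{corol}
\medskip

\noindent\textbf{Proof:} The symmetries are exactly the loop reversals for which $G^{\pi,\tau}$ has edge set $E$, so the count follows from Theorem~\ref{thm:main}.

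Suppose that a symmetry has $\pi(q)\ne q$. Since $\tau$ fixes $q$ and $\pi(q)$, the image of $(q,q)$ is $(\pi(q),q)$, and the preimage of $(\pi(q),\pi(q))$ is $(q,\pi(q))$. These pairs form a loop of length two in $\cQ$. If $\tau$ were the identity, we would have $L_q=L_{\pi(q)}$, contrary to Lemma~\ref{lem:distinct}(ii). By transposition, a nontrivial $\tau$ likewise gives a loop of length two in $\cP$ and a nontrivial $\pi$. \done

We next drop the knowledge of the graph.

\medskip
\begin{corol}\label{cor:unknown}
Let the network be redundantly locally identifiable.
\begin{enumerate}[(i)]
\item Almost every consistent $G$ is the unique realization of $h(G)$ with the fewest edges if and only if neither $\cP$ nor $\cQ$ contains a directed loop.
\item For almost all consistent $G$, any network with at most $m$ edges whose input-output relation is close enough to $h(G)$ has the graph of some $G^{\pi,\tau}$.
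\item Let $G(z)$ be a consistent, strictly proper rational matrix whose value at one frequency lies outside the exceptional set of Theorem~\ref{thm:main}. Then $G(z)$ is the only proper rational realization of $h(G(z))$ with at most $m$ edges. No bound on the orders is needed.
\end{enumerate}
\end{corol}
\medskip

\noindent\textbf{Proof:} Part (i) is immediate. For (ii), apply Lemma~\ref{lem:tangent}(ii) to a neighborhood of $G$ that avoids the exceptional set, and then Theorem~\ref{thm:main} to $\tilde G$.

In (iii), $G(z)$ avoids the exceptional set at all but finitely many $z$, by rationality. A rational realization $G'(z)$ with at most $m$ edges thus equals $G(z)^{\pi,\tau}$, for one fixed loop reversal, at infinitely many $z$. The two are then equal as rational matrices. A nontrivial reversal has an entry $1/G_{ij}(z)$, which is not proper. \done

\section{ALGORITHM AND EXAMPLES}

Algorithm~\ref{alg} checks Definition~\ref{def:red} at a random point, as \cite{local} does for the set $E$. It computes the ranks of at most $3n+1$ matrices with at most $n^2$ rows and columns, so it runs in polynomial time in exact arithmetic.

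A positive answer is always correct. After clearing denominators, each relevant minor has degree at most $2n^3$, so the product of $\det A$ with one minor per test has degree at most $9n^4$. A nonzero polynomial of degree $d$ vanishes with probability at most $d/N$ at a uniform point of $\{1,\dots,N\}^m$ \cite{schwartz}. A redundantly locally identifiable network is therefore rejected with probability at most $1/10$, which repetition reduces at will.

\begin{algorithm}
\caption{Redundant local identifiability test}\label{alg}
\begin{algorithmic}[1]
\Require Graph $E$, sets $\cB$ and $\cC$
\State Draw the edge values uniformly from $\{1,\dots,90n^4\}$
\State \textbf{if} $\det(I-G)=0$ \textbf{then return} false
\State Compute $U=C(I-G)^{-1}$ and $V=(I-G)^{-1}B$
\For{each set of pairs in Definition~\ref{def:red}}
\State \textbf{if} its matrices $u_iv_j$ are dependent \textbf{then return} false
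\EndFor
\State \textbf{return} true
\end{algorithmic}
\end{algorithm}

Redundancy does not require extra excitations or sensors. The next result, proved in the Appendix, concerns the smallest possible number of them, $|\cB|+|\cC|=n$.

\medskip
\begin{thm}\label{thm:families}
Let every node be either excited or measured, but not both.
\begin{enumerate}[(i)]
\item Suppose that every excited node has at least two measured out-neighbors and every measured node has at least two excited in-neighbors. Suppose also that, ignoring directions, the graph is connected and has no cycle of length at most six, two opposite edges counting as a cycle. Then the network is redundantly locally identifiable.
\item There are constants $c_1,c_2>0$ with the following property. Fix $\cB$ and $\cC$ of sizes at least $n/3$. Let each ordered pair of distinct nodes be an edge independently with probability $\rho$, where
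\[
c_1\frac{\log n}{n}\le\rho\le\frac{c_2}{\log^2n}.
\]
With probability tending to one as $n\to\infty$, the network is connected and redundantly locally identifiable.
\end{enumerate}
\end{thm}
\medskip

By Corollary~\ref{cor:known}, the networks in (i) are generically globally identifiable. The largest density in (ii) is within a factor $O(\log^2n)$ of the bound $m\le|\cB||\cC|\le n^2/4$, which is necessary even for local identifiability with a known graph.

The symmetries in Corollary~\ref{cor:known} do occur. Take the cube graph with excited nodes $p_1,\dots,p_4$, measured nodes $q_1,\dots,q_4$, and edges $p_a\to q_b$ for $a\ne b$. Add a second copy with nodes $\tilde p_a,\tilde q_b$, and join each node to its copy by two opposite edges. This gives $16$ nodes, $40$ edges and $64$ input-output entries. By the proof of Corollary~\ref{cor:known}, a symmetry can only exchange nodes with their copies. The cube edges force it to exchange all or none of them, and both choices are symmetries. The group has order two.

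To check the tests, give the cube edges generic values $x_{ba}$ and $\tilde x_{ba}$, and set the other edges to zero. In a vanishing linear combination of the $u_iv_j$, let $\alpha_b$ and $\beta_a$ be the coefficients of $\tilde q_b\to q_b$ and $\tilde p_a\to p_a$. For $a\ne b$, the entry $(q_b,\tilde p_a)$ reads
\[
\alpha_b\tilde x_{ba}+x_{ba}\beta_a=0 .
\]
The cube remains connected and contains a cycle after deleting any $q_b$. For generic values, the equations that remain thus force all coefficients in them to vanish. The same holds for the opposite edges. The other pairs each affect one entry, and these entries are distinct. This settles $\Ein_S$ for $S\subseteq\{q_b,\tilde q_b\}$.

For $S=\{p_a\}$ and $b\ne a$, the new pairs $(p_a,p_b)$ and $(p_a,\tilde p_b)$ are the only ones affecting the entries $(q_b,p_b)$ and $(q_b,\tilde p_b)$. This reduces the test to $S=\emptyset$. The remaining tests follow by exchanging the copies and by transposition. The network is therefore redundantly locally identifiable, and generically has exactly two consistent realizations.

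\section{CONCLUSION}

We asked what local rank tests imply about global recovery under partial excitation and measurement. When they tolerate cross-talk as in Definition~\ref{def:red}, generic data at one frequency determine the network, up to loop reversals, among all networks with no more edges. Global identifiability then becomes a condition on the symmetries of the graph.

Redundant local identifiability is a sufficient hypothesis, and we do not characterize global identifiability outside this class. The results also concern uniqueness only. Computing the sparsest realization efficiently from the data remains open, as does removing the factor $\log^2n$ in Theorem~\ref{thm:families}.

\appendix

\subsection{Proof of Lemma~\ref{lem:tangent}}

We use standard facts on complex varieties \cite{harris}. The closure of the image of an irreducible variety under a regular map is irreducible, and its dimension is the generic rank of the differential. A proper closed subvariety of an irreducible variety, such as its singular locus, has smaller dimension.

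A realization with at most $m$ edges has at most $2m$ additional nodes. Up to relabeling these nodes, there are thus finitely many possible edge sets $F$, one of which is $E$. Let $Y_F$ be the Zariski closure of the image under $h$ of the matrices consistent with $F$. It is irreducible of dimension at most $m$, and $Y=Y_E$ has dimension $m$.

Let $Z_F$ be the closure of the image of those matrices at which the differential, restricted to $F$, has rank less than $m$. Then $\dim Z_F<m$. Indeed, if the rank is $m$ somewhere, those matrices form a proper subvariety of an $m$-dimensional domain. Otherwise $\dim Y_F<m$.

Let $Z$ be the union of the singular locus of $Y$, of all $Y\cap Z_F$, and of all $Y\cap Y_F$ with $Y_F\ne Y$. It is a proper closed subvariety of $Y$, so $h(G)\notin Z$ for almost all consistent $G$. Fix such a $G$.

(i) Let $G'$ be a realization with edge set $E'$ and $|E'|\le m$. As $h(G')\notin Z$, we have $Y_{E'}=Y$, and the differentials at $G$ and $G'$ have rank $m$. So $E'$ is independent and has $m$ elements. The spaces $W$ and $W'$ have dimension $m$ and lie in the tangent space of $Y$ at the smooth point $h(G)$. Both are therefore equal to it.

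Suppose that an additional node $k$ carries an edge. Then
\[
\Delta=A'\e_k\e_k^T-\e_k\e_k^TA'
\]
is nonzero and supported on $E'$. Since $U'A'\e_k=C\e_k=0$ and $\e_k^TA'V'=\e_k^TB=0$, we get $U'\Delta V'=0$. This contradicts independence.

(ii) By the inverse function theorem, $h$ maps any neighborhood of $G$ among the consistent matrices onto a neighborhood of $h(G)$ in $Y$. The finitely many closed sets $Y_F\ne Y$ do not contain $h(G)$, so they are at positive distance from it. \done

\subsection{Proof of Theorem~\ref{thm:families}}

Here $\cB=\cP$ and $\cC=\cQ$. The hypotheses are invariant under transposition, so it suffices to treat $\Ein_S$, where $S$ is empty, is $\{k\}$, or is $S_k$ with $k\in\cQ$. We call the pairs $(i,j)\in\Ein_S$ \emph{kept edges} if $i\notin S$, and \emph{added pairs} if $i\in S$.

Choose a set $F\subseteq E$ of edges from $\cP$ to $\cQ$. Let $G$ equal one on $F$ and zero elsewhere, so that $T=I+G$. For $q\in\cQ$, put $\row(q)=\{q\}$ and let $\col(q)$ be its set of in-neighbors in $F$. For $p\in\cP$, put $\col(p)=\{p\}$ and let $\row(p)$ be its set of out-neighbors in $F$. The support of $u_iv_j$ is then $\row(i)\times\col(j)$. We say that $(i,j)$ \emph{covers} these cells.

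Give types $1,2,3,4$ to the pairs in $\cP\times\cQ$, $\cP\times\cP$, $\cQ\times\cQ$ and $\cQ\times\cP$, respectively. A cell covered by a pair of $\Ein_S$ is \emph{private} to it if no other pair of $\Ein_S$ of equal or higher type covers it. If every pair has a private cell, then $\Ein_S$ is independent at $G$, hence generically. Indeed, a nontrivial linear combination is nonzero at the private cell of a pair of lowest type occurring in it. Pairs of type 4 always have a private cell.

\medskip
(i) Let $F$ contain all edges from $\cP$ to $\cQ$. An edge of $E$ covering $(c,b)$ gives a path from $b$ to $c$. This path has length three for type 1 and at most two otherwise, and distinct edges give distinct paths. By the girth condition, distinct edges of $E$ cover disjoint sets of cells.

Call $c$ \emph{blocked} if $c\in\row(s)$ for some $s\in S$. Added pairs cover only cells in blocked rows. A blocked node $c$ is joined to $k$ by a path of length at most two inside $S\cup\{c\}$. There are three cases.

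\emph{A kept edge $(p,j)$ with $p\in\cP$.} Two blocked nodes in $\row(p)$ would be joined by a path of length at most four avoiding $p$. This would close a cycle of length at most six. Since $|\row(p)|\ge2$, the edge covers a cell in an unblocked row, and that cell is private.

\emph{An added pair $(p,b)$ with $p\in\cP$.} For $s\in S\setminus\{p\}$, the sets $\row(s)$ and $\row(p)$ are disjoint, since there is no cycle of length at most four. So no other added pair meets its cells. A kept edge of type at least 2 covering $(c,b)$ gives a path of length at most two from $b$ to $c$ avoiding $p$. Such paths for two nodes $c\in\row(p)$ would close a cycle of length at most six. One cell is therefore private.

\emph{A kept edge $(q,j)$ of type 3.} Added pairs of type at least 3 cover only rows in $S$, and $q\notin S$. All its cells are private.

\medskip
(ii) Take $c_1=100$, with natural logarithms, and let $n$ be large. At this density the graph is connected with probability tending to one. Generate it in two rounds. First put each pair of $\cQ\times\cP$ in $F$ with probability $f=c_1(\log n)/n$. Then add each remaining pair independently, with the probability, at most $\rho$, that makes its overall probability $\rho$.

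By Chernoff's bound, with probability tending to one all degrees in $F$ lie between $16\log n$ and $d=134\log n$. The probability that some two nodes have three common neighbors in $F$ is at most $n^5f^6$, which tends to zero. Fix an $F$ with these degrees and no such nodes. For $i\ne i'$ we have
\begin{equation}\label{eq:codegree}
|\row(i)\cap\row(i')|\le2,\quad|\col(i)\cap\col(i')|\le2 .
\end{equation}

Let $t=\lceil10\log n\rceil$. For each pair $(i,j)$ of distinct nodes and of type at most 3, select $t$ cells that it covers, in a way that depends only on $F$. We require that no edge of $F$ covers them, that their rows are distinct if $i\in\cP$, and that their columns are distinct if $j\in\cQ$. For types 2 and 3 this is possible because, by \eqref{eq:codegree}, at most two cells are forbidden. For type 1, take $t$ columns in $\col(j)\setminus\{i\}$. Each forbids at most two rows of $\row(i)$, so distinct rows can be chosen greedily.

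Suppose $(i,j)\in\Ein_S$. Any other pair $(i',j')$ of equal or higher type covers at most two of the selected cells. This follows from \eqref{eq:codegree}, except in two cases: $(i,j)$ has type 2 and $i'=i$, or it has type 3 and $j'=j$. In those cases the two pairs cover different columns or different rows.

Similarly, for each $s\in S$, the other added pairs $(s,b)$ of equal or higher type together cover at most two selected cells. This follows from \eqref{eq:codegree} if $i\in\cP$ and $s\ne i$. In the remaining cases they cover none.

Now suppose that $(i,j)$ has no private cell. At most two selected cells are accounted for by the added pairs $(k,b)$. Charge each other selected cell to a kept edge of equal or higher type covering it, or to the edge $k\to s$ if such an added pair $(s,b)$ covers it. All charged edges lie in $E\setminus F$, and each is charged at most four times. Their number is thus at least $r=\lceil2\log n\rceil$.

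Each cell is covered by at most $(d+1)^2$ pairs of nodes, and each row belongs to at most $d+1$ sets $\row(s)$. The charged edges therefore lie in a set of at most $2t(d+1)^2$ pairs determined by $F$, $i$, $j$ and $k$. The probability that the second round puts $r$ edges in this set is at most
\[
\left(\frac{2e\,t(d+1)^2\rho}{r}\right)^{r}\le e^{-2r}\le n^{-4},
\]
provided $c_2$ is small enough. A union bound over the at most $n^2$ pairs and $2n+1$ tests completes the proof. \done

\end{document}
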